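# Minimax Regret for Sparse Nonlinear Dynamical Systems: Between Gaussian and Rough Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse models $s'=W\phi(s,a)+\text{noise}$ are a natural basis for model-based reinforcement learning (RL). Consider $p$ state variables, $d$ features, $d_0$ non-zero entries per row of $W$, and $K$ episodes of length $H$. Maran, Tedeschi, Gusmeroli and Restelli proved a regret bound of $\widetilde O(H^2\chi p\sqrt{d_0dK})$ for known subgaussian noise whose density has variation at most $\chi$. We improve it in three ways.

(i) We obtain regret $\widetilde O(\sqrt{H^3pd_0dK})$, with only logarithmic dependence on $\chi$ and no assumption on the tails.

(ii) For isotropic Gaussian noise and $p\le d_0$, we obtain the smaller rate $\widetilde O(p^{1/4}\sqrt{H^3d_0dK})$.

(iii) We prove matching lower bounds. The first rate is minimax optimal when $pd_0\le d$, and the second when $\sqrt p\,d_0\le d$. Some logarithmic dependence on $\chi$ is unavoidable.

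## 1 Introduction

In model-based RL, an agent estimates the dynamics of a system while trying to control it. The SINDy framework [Brunton et al., 2016] writes these dynamics as

$$s_{h+1}=W_h^\star\phi_h(s_h,a_h)+\eta_h, \tag{1}$$

where $\phi_h$ is a large dictionary and each row of $W_h^\star$ uses few of its elements. Maran et al. [2026, Theorem 5] gave the first regret bound that exploits this sparsity, namely $\widetilde O(H^2\chi p\sqrt{d_0dK})$. Lower bounds for sparse bandits explain the factor $\sqrt{d_0dK}$. They do not explain the factor $H^2\chi p$, and we show that each of its three parts can be reduced.

The largest gain concerns $\chi$. A sharply peaked density makes the next-state distribution sensitive to errors in $W$, but it also makes those errors easy to detect. The two effects cancel if errors are measured in Hellinger distance. However, this distance can oscillate as the error grows, so the elliptical potential lemma does not apply. We prove a replacement that holds for every density of bounded variation.

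The dependence on $p$ is governed by the shape of the noise. With general noise, the estimation errors of the $p$ rows can point in a common direction, and the regret grows as $p^{1/2}$. With isotropic Gaussian noise, such an alignment can be detected, and the regret grows as $p^{1/4}$.

The table gives the rates up to logarithms, for $p\le d_0$ and large $K$.

| Noise | Earlier upper bound | Upper bound here | Matching lower bound here |
|---|---|---|---|
| Bounded variation | $H^2\chi p\sqrt{d_0dK}$, for subgaussian tails [Maran et al., 2026] | $\sqrt{H^3pd_0dK}$, for any tails | if $pd_0\le d$ and $\chi\ge36(pd)^{3/2}$ |
| Isotropic Gaussian | the above, and $\sqrt{H^3d(d+H)K}$ [Kakade et al., 2020] | $\sqrt{H^3\min\{\sqrt p\,d_0,d\}\,dK}$ | yes |

**Paper structure** Section 2 gives the setting. Section 3 treats general noise and misspecified models, and Section 4 treats subgaussian noise. Section 5 contains the lower bounds. Related works are discussed in Appendix A, and all proofs are in Appendix C.

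## 2 Setting

The state space is $\mathbb R^p$ and the action space is $\mathcal A$. Smaller state spaces are covered by extending rewards and features by zero. There are $K$ episodes of $H\ge2$ steps. For $h<H$, the system evolves by (1), with independent noise $\eta_h$ of density $\mu_h$. As in Maran et al. [2026], the agent knows the rewards $r_h(s,a)\in[0,1]$, the features and the noise densities.

**Value functions** For a policy $\pi$, let $V_1^\pi(s)=\mathbb E_\pi[\sum_{h=1}^Hr_h(s_h,a_h)\mid s_1=s]$, and let $V_1^*=\sup_\pi V_1^\pi$. We write $V^\pi_{1,W}$ for the value when the system matrices are $W=(W_h)_h$. We make the usual assumption that the maxima in the planning step are attained measurably. Solving that step to accuracy $1/K$ would add at most $1$ to the regret.

**Regret** In episode $k$, the agent sees an arbitrary initial state $s_1^k$ and plays a policy $\pi^k$. The regret is
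$$R_K=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$
We abbreviate $\phi_h^k=\phi_h(s_h^k,a_h^k)$. The letters $c,C$ denote positive universal constants.

**Environment transition and sparsity** Let $1\le d_0\le d$. Let $\mathcal W$ be the set of $p\times d$ matrices whose rows have at most $d_0$ non-zero entries and Euclidean norm at most $R$.

**Assumption 1.** *(Sparse dynamics) Equation (1) holds with $W_h^\star\in\mathcal W$ and $\|\phi_h(s,a)\|_2\le X$.*

**Assumption 2.** *(Bounded variation) For all $h$ and $x\in\mathbb R^p$, we have $\|\mu_h(\cdot-x)-\mu_h\|_{L^1}\le\chi\|x\|_2$.*

The agent knows $d_0,R,X,\chi$. The condition $\mu_h\in BV(\chi)$ of Maran et al. [2026] says that the weak gradient of $\mu_h$ has total mass at most $\chi$. It implies Assumption 2 by their Proposition 9. They also require subgaussian tails, which we use only in Section 4.

## 3 Algorithm: General Noise

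The algorithm compares candidate matrices in pairs, discards those that lose a comparison clearly, and plans optimistically over the rest. For densities $q,q'$, put
$$\mathrm{Hel}^2(q,q')=\tfrac12\int(\sqrt q-\sqrt{q'})^2,\qquad \psi_h(x)=\mathrm{Hel}^2\big(\mu_h,\mu_h(\cdot-x)\big).$$
The parameter $\chi$ will enter only through
$$L=\log\big(2pdK(1+\chi RX)\big).$$

**Comparing two models** Given an observation $y$, the score of $q'$ against $q$ is
$$S(q,q';y)=T(y)-\tfrac12\int T\,(q+q'),\qquad T=\frac{\sqrt{q'}-\sqrt q}{\sqrt{q'}+\sqrt q},$$
with $0/0=0$. The function $T$ comes from $\rho$-estimation [Baraud and Birgé, 2018]. It is bounded by $1$ even if the densities vanish or are unbounded. For two matrices, define
$$S_h^k(W,W')=\sum_{\tau<k}S\big(\mu_h(\cdot-W\phi_h^\tau),\,\mu_h(\cdot-W'\phi_h^\tau);\,s_{h+1}^\tau\big).$$

**Confidence set** Let $\mathcal N$ consist of the matrices in $\mathcal W$ with entries in $\gamma\mathbb Z$, where $\gamma=1/(\chi KX\sqrt{pd_0})$. Then
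$$\log|\mathcal N|\le pd_0\log\big(d(1+2R/\gamma)\big)\le2pd_0L.$$
Let $\overline W_h\in\mathcal N$ be obtained by rounding the entries of $W_h^\star$ towards zero.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For $\delta\in(0,1)$, let $\beta=19+16\log(2H|\mathcal N|/\delta)$ and*
$$\mathcal C_h^k=\big\{W\in\mathcal N:\ S_h^k(W,W')\le\beta\ \text{ for all }W'\in\mathcal N\big\}. \tag{2}$$
*With probability at least $1-\delta/2$, the following holds for all $h,k$. The set $\mathcal C_h^k$ contains $\overline W_h$, and every $W\in\mathcal C_h^k$ satisfies*
$$\sum_{\tau<k}\psi_h\big((W-\overline W_h)\phi_h^\tau\big)\le4\beta.$$

This controls the error on past features. The next lemma transfers that control to the current feature.

**Lemma 1.** *(Hellinger potential) Let $\psi$ be associated with a density satisfying Assumption 2. For $k\le K$, let $\phi_k\in\mathbb R^d$ and $\Delta_k\in\mathbb R^{p\times d}$ satisfy $\|\phi_k\|_2\le X$ and $\|\Delta_k\|_{\rm op}\le2R\sqrt p$. If $\sum_{\tau<k}\psi(\Delta_k\phi_\tau)\le B$ for every $k$, then*
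$$\sum_{k=1}^K\psi(\Delta_k\phi_k)\le1+640(1+B)\,dL\lceil\log_2(2K)\rceil.$$

The proof writes $\psi$ as an average of the functions $1-\cos\langle\omega,\cdot\rangle$. An integral over a torus then plays the role of the usual determinant.

**Planning** The same planner is used throughout the paper.

**Algorithm 1** OPTIMISTIC PLANNING OVER TESTED MODELS

For $k=1,\dots,K$:

1. Compute the sets $\mathcal C_h^k$ from past episodes, and observe $s_1^k$.
2. Choose $(\pi^k,W^k)$ maximizing $V_{1,W}^\pi(s_1^k)$ over all policies and all $W\in\prod_h\mathcal C_h^k$. If the product is empty, choose any policy and any $W^k\in\mathcal W^{H-1}$.
3. Run $\pi^k$ and record the transitions.

**Regret bound** Our main upper bound is the following.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 1 with the sets (2) satisfies, with probability at least $1-\delta$,*
$$\boxed{R_K\le C\sqrt{H^3dK\,\big(pd_0L+\log(H/\delta)\big)\,L\log(2K)}=\widetilde O\big(\sqrt{H^3pd_0dK}\big).}$$

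Up to logarithms, this improves Theorem 5 of Maran et al. [2026] by the factor $\chi\sqrt{Hp}$. Their bound treats the subgaussian scale as a constant, so $\chi$ cannot be small there. Indeed, if a coordinate of the noise has variance at most $1$, Chebyshev's inequality shows that shifting it by $4$ changes the density by at least $1$ in $L^1$. Hence $\chi\ge1/4$.

**Examples of noise** Take $p=1$.

- The mixture $\frac12N(0,1)+\frac12N(0,\varepsilon^2)$ has $\chi\asymp1/\varepsilon$. The earlier bound is vacuous for $\varepsilon\le K^{-1/2}$, whereas Theorem 4 pays only $\log(1/\varepsilon)$.
- Cauchy, Student and Laplace noise satisfy Assumption 2, although they are not subgaussian.

### 3.1 Extension: misspecified models

The same method tolerates errors in both the dynamics and the noise density.

**Assumption 5.** *(Misspecified sparse dynamics) The features satisfy $\|\phi_h\|_2\le X$. For a known $\zeta$ and some $W_h^\star\in\mathcal W$, the true transition densities satisfy, for all $h,s,a$,*
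$$\mathrm{Hel}\big(P_h(\cdot|s,a),\ \mu_h(\cdot-W_h^\star\phi_h(s,a))\big)\le\zeta.$$

**Theorem 6.** *Suppose Assumptions 2 and 5 hold, and add $38K\zeta^2$ to $\beta$. Then the conclusion of Theorem 3 remains valid, and with probability at least $1-\delta$,*
$$\boxed{R_K\le C\sqrt{H^3dK\,\big(pd_0L+\log(H/\delta)+K\zeta^2\big)\,L\log(2K)}.}$$

If each coordinate of the dynamics is wrong by at most $\xi_\infty$, one can take $\zeta^2=\chi\sqrt p\,\xi_\infty/2$. For noise $N(0,\sigma^2I)$, one can take $\zeta^2=p\xi_\infty^2/(8\sigma^2)$. In the Gaussian case, the additional regret improves the corresponding term in Theorem 8 of Maran et al. [2026] by $\sqrt{Hp}$. For rough densities the two terms are not comparable.

## 4 Algorithm: Subgaussian Variant

Theorem 4 pays for all $pd_0$ unknown coefficients. For subgaussian noise, a different confidence set pays for only $\sqrt p\,d_0$. In this section we assume $p\le d_0$, as do Maran et al. [2026]. We also assume
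$$\mathbb E\,e^{\langle v,\eta_h\rangle}\le e^{\sigma^2\|v\|_2^2/2}\qquad\text{for all }v\in\mathbb R^p, \tag{3}$$
with $\sigma$ known. Put
$$D_G=\min\{\sqrt p\,d_0,\ d\},\qquad L_\sigma=\log\big(2HKd(1+RX/\sigma)/\delta\big).$$

**Confidence set** Let $t=\min\{2d_0,d\}$ if $\sqrt p\,d_0\le d$, and let $t=d$ otherwise. Set
$$\lambda=\frac{\sigma^2}{pR^2},\qquad\Lambda_h^k=\lambda I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad\beta'=4t\log\Big(1+\frac{KX^2}\lambda\Big)+8\log\frac{2H5^pd^t}\delta.$$
We keep the matrices whose vector of residuals has small correlation with every sparse combination of features:
$$\mathcal C_h^k=\Big\{W\in\mathcal W:\ \Big\|\sum_{\tau<k}(s_{h+1}^\tau-W\phi_h^\tau)\langle u,\phi_h^\tau\rangle\Big\|_2^2\le\sigma^2\beta'\|u\|_{\Lambda_h^k}^2\ \text{ whenever }\|u\|_0\le t\Big\}. \tag{4}$$
The error of any one row is an admissible $u$. It is therefore tested against all rows at once, which prevents the errors from aligning.

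**Lemma 2.** *Suppose Assumption 1 and (3) hold, and $p\le d_0$. With probability at least $1-\delta/2$, for all $h,k$, the set (4) contains $W_h^\star$ and each of its elements $W$ satisfies*
$$\big\|(W-W_h^\star)(\Lambda_h^k)^{1/2}\big\|_{\rm op}^2\le C\sigma^2D_GL_\sigma.$$

**Regret bound** This gives a second improvement of the earlier theorem.

**Theorem 7.** *Suppose Assumptions 1 and 2 and condition (3) hold, and $p\le d_0$. With probability at least $1-\delta$, Algorithm 1 with the sets (4) satisfies*
$$R_K\le C(1+\chi\sigma)L_\sigma H^2\sqrt{D_GdK}.$$
*If the noise is $N(0,\sigma^2I)$, then with probability at least $1-\delta$,*
$$\boxed{R_K\le CL_\sigma\sqrt{H^3D_GdK}\le\widetilde O\big(p^{1/4}\sqrt{H^3d_0dK}\big).}$$

## 5 Lower Bounds

Both results below use finite action sets and a fixed initial state.

**General noise** The first result holds under the stronger noise assumptions of Maran et al. [2026].

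**Theorem 8.** *Let $2\le d_0\le d$, $d\ge9$ and $D=\min\{pd_0,d\}$. Let $m\ge1$ be an integer such that*
$$\chi\ge36(pd)^{3/2}(206K)^{m-1},\qquad K\ge HmD(d+mD).$$
*For every algorithm, there is a system satisfying Assumption 1 with $R=X=1$, whose noise is $1$-subgaussian with density in $BV(\chi)$, such that*
$$\boxed{\mathbb ER_K\ge c\sqrt{H^3\,mD\,(d+mD)\,K}.}$$

Taking $m=1$ shows that Theorem 4 is optimal up to logarithms in $H,p,d_0,d,K$ simultaneously, whenever $pd_0\le d$. This includes the scaling $p\le d_0$, $d\approx d_0^2$ suggested by Maran et al. [2026]. The condition on $K$ says exactly that the square root is at most the trivial bound $HK$.

For large $\chi$, one can take $m\asymp\log\chi/\log K$, subject to that condition. The regret then grows at least as $\sqrt{\log\chi}$. When $pd_0\asymp d$, the upper and lower bounds are both linear in $\log\chi$, up to logarithms of the other parameters.

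**Gaussian noise** The second result matches the Gaussian bound of Theorem 7.

**Theorem 9.** *Let $\max\{2,p\}\le d_0\le d$, $d\ge33$ and $K\ge HD_Gd$. For every algorithm, there is a system with noise $N(0,I)$, satisfying Assumption 1 with $R=2\sqrt p$ and $X=11\sqrt{d+H}$, such that*
$$\boxed{\mathbb ER_K\ge c\sqrt{H^3D_GdK}.}$$

## 6 Conclusions

For $p\le d_0$, $pd_0\le d$ and large $K$, the minimax regret is $\widetilde\Theta(p^{1/2}\sqrt{H^3d_0dK})$ over bounded variation noise with $\chi\ge36(pd)^{3/2}$. It is $\widetilde\Theta(p^{1/4}\sqrt{H^3d_0dK})$ for isotropic Gaussian noise.

Two gaps remain for general noise. When $pd_0>d$, our bounds differ by $\sqrt{pd_0/d}$. When $pd_0\ll d$, they place the exponent of $\log\chi$ between $1/2$ and $1$. Like the algorithm they improve on, our algorithms need the noise density and are not computationally efficient.

## A Related Works

**Nonlinear control and sparsity** Kakade et al. [2020] study (1) with Gaussian noise and no sparsity. Controlling the error in operator norm is their idea, and the case $D_G=d$ of Theorem 7 is essentially their bound. Maran et al. [2026] introduce the sparse problem and the bounded variation assumption. They estimate each row separately, following Abbasi-Yadkori et al. [2012]. Our set (4) is a multi-output relative of the Dantzig selector [Candès and Tao, 2007]. Hao et al. [2021] study sparse linear MDPs, where the transition kernel itself is linear in the features.

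**RL theory with Hellinger distance** Optimism over models that fit the data in Hellinger distance is an established method [Liu et al., 2023, Wang et al., 2024]. The bounds of Wang et al. involve an eluder dimension, which must be estimated for each model class. For Gaussian noise, this approach and the elliptical potential lemma lead to the factor $\sqrt{pd_0d}$, which Theorem 7 improves. Lemma 1 supplies an estimate of the required kind for general noise. Our pairwise comparisons follow Baraud [2011] and Baraud and Birgé [2018]. Lemma 3 below is a form of a known subadditivity property [Jayram, 2009, Foster et al., 2021].

**Cayley graph sparsification** The ratios $\ell_k$ in the proof of Lemma 1 are sequential analogues of the importance scores of generators in an abelian Cayley graph. Sparsification of such graphs is studied by Khanna et al. [2024], Hsieh et al. [2026] and Basu et al. [2026a,b]. The last paper also uses translation symmetry of the dual group. Pairing opposite shifts is familiar from Gaussian sums on lattices [Banaszczyk, 1993]. Our proof does not invoke results from these works.

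**Lower bounds** We build on the multi-task construction for sparse bandits [Lattimore and Szepesvári, 2020, Section 24.3] and the chain with a rare absorbing reward of Zhou et al. [2021]. Packing several parameters into the digits of one number is Kronecker substitution. Theorem 9 uses the classical difficulty of detecting $\sqrt p$ weak coordinates among $p$ [Baraud, 2002].

## B Notation

| Symbol | Meaning |
|---|---|
| $p,\ d,\ d_0$ | State dimension, number of features, row sparsity |
| $\mathcal W,\ \mathcal N$ | Sparse matrices and their finite grid |
| $\psi_h(x)$ | Squared Hellinger distance between $\mu_h$ and its shift by $x$ |
| $\mathrm{TV}(P,Q)$ | $\sup_E\lvert P(E)-Q(E)\rvert$ |
| $\mathbb E_k$ | Expectation given the past episodes and $s_1^k$ |
| $[n],\ e_i,\ \mathbf 1$ | $\{1,\dots,n\}$, a basis vector, the all-ones vector |

## C Proofs

The function $\sqrt{\psi_h}$ is even and subadditive, because Hellinger distance is a translation-invariant metric. Also, $(\sqrt a-\sqrt b)^2\le|a-b|$. Therefore
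$$\psi_h(x+y)\le2\psi_h(x)+2\psi_h(y),\qquad\psi_h(x)\le\chi\|x\|_2/2. \tag{5}$$

### C.1 Confidence sets

**Proof of Theorem 3.** We work under Assumption 5 with the enlarged $\beta$. Theorem 3 is the case $\zeta=0$.

Rounding gives $\|(W_h^\star-\overline W_h)\phi_h\|_2\le\gamma\sqrt{pd_0}X=1/(\chi K)$. By (5) and the triangle inequality,
$$\mathrm{Hel}^2\big(P_h(\cdot|s,a),\ \mu_h(\cdot-\overline W_h\phi_h(s,a))\big)\le\bar\zeta^2:=2\zeta^2+1/K. \tag{6}$$

Fix $h$ and $W'\in\mathcal N$, and condition on the history up to the action $a_h^\tau$. Let $P$ be the true density of the next state. Let $q,q'$ be its densities under $\overline W_h,W'$, and put $u=\mathrm{Hel}^2(q,q')$. The definition of $T$ gives
$$|T|\le1,\qquad\int T(q'-q)=2u,\qquad\mathbb E_qT^2\le2u.$$
In particular, $S=T(y)-\mathbb E_qT-u$.

Write $P-q=(\sqrt P-\sqrt q)^2+2\sqrt q(\sqrt P-\sqrt q)$. By Cauchy–Schwarz and (6),
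$$\mathbb E_PT-\mathbb E_qT\le2\bar\zeta^2+4\bar\zeta\sqrt u\le18\bar\zeta^2+u/4.$$
Since $P\le2q+2(\sqrt P-\sqrt q)^2$, we also have $\mathbb E_PT^2\le4u+4\bar\zeta^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$16\log\mathbb E_Pe^{S/16}\le\mathbb E_PT-\mathbb E_qT-u+\tfrac1{16}\mathbb E_PT^2\le-u/2+19\bar\zeta^2.$$
Thus $\exp\big(\frac1{16}\sum_{\tau<k}(S_\tau+u_\tau/2-19\bar\zeta^2)\big)$ is a non-negative supermartingale starting at $1$.

Note that $\beta=19K\bar\zeta^2+16\log(2H|\mathcal N|/\delta)$. By Ville's inequality and a union bound, with probability at least $1-\delta/2$,
$$S_h^k(\overline W_h,W')\le\beta-\tfrac12\sum_{\tau<k}\psi_h\big((W'-\overline W_h)\phi_h^\tau\big)\qquad\text{for all }h,k,W'.$$
Hence $\overline W_h\in\mathcal C_h^k$. If $W\in\mathcal C_h^k$, antisymmetry of the score gives $S_h^k(\overline W_h,W)\ge-\beta$. Taking $W'=W$ in the display proves the bound $4\beta$. □

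The next proof uses Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. [2011], which we recall. Let $x_\tau$ be predictable vectors, let $\varepsilon_\tau$ be adapted and conditionally $\sigma$-subgaussian scalars, and let $V_k=\lambda I+\sum_{\tau<k}x_\tau x_\tau^\top$. With probability at least $1-\delta'$, for all $k$,
$$\Big\|\sum_{\tau<k}\varepsilon_\tau x_\tau\Big\|_{V_k^{-1}}^2\le\sigma^2\big(\log\det(V_k/\lambda)+2\log(1/\delta')\big). \tag{7}$$
Moreover, deterministically,
$$\sum_{k\le K}\min\{1,\|x_k\|_{V_k^{-1}}^2\}\le2\log\det(V_{K+1}/\lambda). \tag{8}$$

**Proof of Lemma 2.** Take a $1/2$-net of the unit sphere of $\mathbb R^p$ with at most $5^p$ points. For each $h$, each net point $v$ and each set of $t$ feature coordinates, apply (7) to $\langle v,\eta_h^\tau\rangle$ and the restricted features. Use $\delta'=\delta/(2H5^pd^t)$.

The norm of a vector is at most twice its largest inner product with a net point. By Cauchy–Schwarz and a union bound, $W_h^\star$ therefore belongs to (4) for all $h,k$, with probability at least $1-\delta/2$.

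On this event, fix $W\in\mathcal C_h^k$ and put
$$\Delta=W-W_h^\star,\qquad\Lambda=\Lambda_h^k,\qquad\Sigma=\Lambda-\lambda I,\qquad G=\Delta\Sigma\Delta^\top/\sigma^2.$$
Subtracting the residuals of the two matrices gives
$$\|\Delta\Sigma u\|_2^2\le4\sigma^2\beta'\|u\|_\Lambda^2\qquad\text{whenever }\|u\|_0\le t.$$
Let $v$ be a unit vector with $\|\Delta^\top v\|_0\le t$, and take $u=\Delta^\top v$. Since $\lambda\|\Delta\|_{\rm op}^2\le4\sigma^2$,
$$\|Gv\|_2^2\le4\beta'(v^\top Gv+4)\le4\beta'(\|Gv\|_2+4).$$
As $\beta'\ge1$, this implies $\|Gv\|_2\le8\beta'$.

If $\sqrt p\,d_0\le d$, every basis vector is an admissible $v$. Thus
$$\|G\|_{\rm op}\le\|G\|_F\le8\sqrt p\,\beta'\le C\sqrt p\,d_0L_\sigma.$$
Otherwise, every unit vector is admissible, so $\|G\|_{\rm op}\le8\beta'\le CdL_\sigma$. In both cases, we conclude from $\|\Delta\Lambda^{1/2}\|_{\rm op}^2\le\sigma^2(\|G\|_{\rm op}+4)$. □

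### C.2 Hellinger potential

**Proof of Lemma 1.**

*Step 1: rounding.* Put $\gamma'=1/(2\chi KR\sqrt{pd})$. Round $\phi_k/\gamma'$ towards zero to obtain $z_k\in\mathbb Z^d$. For all $k,\tau$,
$$\|z_k\|_1\le\sqrt dX/\gamma'\le e^L,\qquad\psi\big(\Delta_k(\phi_\tau-\gamma'z_\tau)\big)\le1/(2K). \tag{9}$$
On the torus $(\mathbb R/2\pi\mathbb Z)^d$ with its uniform probability measure, define
$$f_k(\theta)=1-\cos\langle\theta,z_k\rangle,\qquad F_k=\sum_{\tau\le k}f_\tau,$$
$$\ell_k=\sup_\theta\frac{f_k(\theta)}{1+F_{k-1}(\theta)},\qquad Z_k(t)=\int e^{-tF_k}.$$

*Step 2: decrease of the potential.* Fix $k$, a point $\theta_0$ and $t\in(0,1/2]$. Abbreviate $f=f_k$ and $F=F_{k-1}$. The inequality $(1-\cos a)(1-\cos b)\ge0$ gives
$$F(\theta+\theta_0)+F(\theta-\theta_0)\le2F(\theta)+2F(\theta_0).$$
So for each $\theta$, one of the points $\theta'=\theta\pm\theta_0$ has $F(\theta')\le F(\theta)+F(\theta_0)$. Since $\sqrt f$ is even and subadditive, $f(\theta)+f(\theta')\ge f(\theta_0)/2$. With $g=fe^{-tF}$, it follows that
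$$g(\theta)+g(\theta+\theta_0)+g(\theta-\theta_0)\ge\tfrac12f(\theta_0)e^{-tF(\theta_0)}e^{-tF(\theta)}.$$
Integration and translation invariance yield $\int g\ge\frac16f(\theta_0)e^{-tF(\theta_0)}Z_{k-1}(t)$. Because $tf\le1$, we have $1-e^{-tf}\ge tf/2$. Hence
$$\log\frac{Z_{k-1}(t)}{Z_k(t)}\ge1-\frac{Z_k(t)}{Z_{k-1}(t)}\ge\frac t{12}f(\theta_0)e^{-tF(\theta_0)}. \tag{10}$$

*Step 3: summing over scales.* Let $J=\lceil\log_2(2K)\rceil$. Since $1\le1+F(\theta_0)<2K$, some $t=2^{-j}$ with $j\in[J]$ satisfies $t(1+F(\theta_0))\in[1/2,1]$. On this interval, $xe^{-x}\ge0.3$. So (10) gives
$$\ell_k\le40\sum_{j=1}^J\log\frac{Z_{k-1}(2^{-j})}{Z_k(2^{-j})}.$$
By (9), $F_K\le1/2$ on the box $\|\theta\|_\infty\le e^{-L}/\sqrt K$. Thus, for $t\le1/2$,
$$Z_K(t)\ge e^{-1/4}(\pi e^L\sqrt K)^{-d}\ge e^{-4dL}.$$
As $Z_0=1$, telescoping gives $\sum_k\ell_k\le160\,dLJ$.

*Step 4: averaging over frequencies.* By Plancherel's theorem, the squared modulus of the unitary Fourier transform of $\sqrt\mu$ is the density of a probability measure $\nu$, and
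$$\psi(x)=\int\big(1-\cos\langle\omega,x\rangle\big)\,\nu(d\omega).$$
Evaluate $f_k\le\ell_k(1+F_{k-1})$ at $\theta=\gamma'\Delta_k^\top\omega$ and integrate against $\nu$. Using (5) and (9),
$$\psi(\gamma'\Delta_kz_k)\le\ell_k\Big(1+\sum_{\tau<k}\psi(\gamma'\Delta_kz_\tau)\Big)\le\ell_k(2+2B).$$
One more use of (5) and (9) gives $\psi(\Delta_k\phi_k)\le1/K+4(1+B)\ell_k$. Summing over $k$ completes the proof. □

### C.3 Regret bounds

**Lemma 3.** *Let $\mathbb P,\mathbb Q$ be laws of a finite sequence generated step by step. At step $j$, given the past, suppose they either use the same kernel, in which case $u_j=0$, or use densities $p_j,q_j$, in which case $u_j=\mathrm{Hel}^2(p_j,q_j)$. Then*
$$\mathrm{TV}(\mathbb P,\mathbb Q)^2\le8\sum_j\mathbb E_{\mathbb P}u_j.$$

*Proof.* Under $\mathbb P$, let $Y_j$ be $\sqrt{q_j/p_j}$ evaluated at the $j$-th observation, or $1$ if the kernels agree. Given the past, $Y_j$ has mean $1-u_j$ and second moment at most $1$. Let $\Phi(x)=(1-x)_+^2$.

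For $x\ge1$, we have $\Phi(xY_j)\le(1-Y_j)^2$, whose conditional mean is at most $2u_j$. For $0\le x<1$, we have $\Phi(xY_j)\le(1-xY_j)^2$, whose conditional mean is at most $\Phi(x)+2u_j$.

By induction, $Y=\prod_jY_j$ satisfies $\mathbb E\Phi(Y)\le2\sum_j\mathbb Eu_j$. Every event $E$ has $\mathbb Q(E)\ge\mathbb E[Y^21_E]$, so
$$\mathbb P(E)-\mathbb Q(E)\le\mathbb E(1-Y^2)_+\le2\sqrt{\mathbb E\Phi(Y)}.\qquad\square$$

We also need a standard concentration bound. If $v_h^k\in[0,1]$ is determined by the end of episode $k$, then $\mathbb E_ke^{-v_h^k}\le e^{-\mathbb E_kv_h^k/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$\sum_k\mathbb E_kv_h^k\le2\sum_kv_h^k+2\log(2H/\delta)\qquad\text{for all }h. \tag{11}$$

**Proof of Theorems 4 and 6.** Put
$$v_h^k=\mathrm{Hel}^2\big(P_h(\cdot|s_h^k,a_h^k),\ \mu_h(\cdot-W_h^k\phi_h^k)\big).$$
Work on the intersection of (11) and the event of Theorem 3.

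Returns lie in $[0,H]$. By (6) and Lemma 3, every policy has $|V_1^\pi-V_{1,\overline W}^\pi|\le H\sqrt{8H}\,\bar\zeta$. The model $\overline W$ is available to the planner, so
$$V_1^*(s_1^k)\le V_{1,W^k}^{\pi^k}(s_1^k)+H\sqrt{8H}\,\bar\zeta.$$
Apply Lemma 3 to the trajectory of $\pi^k$ under the true system and under $W^k$. With Cauchy–Schwarz, this gives
$$R_K\le KH\sqrt{8H}\,\bar\zeta+H\sqrt{8K\sum_{h,k}\mathbb E_kv_h^k}. \tag{12}$$

By (6), $v_h^k\le2\bar\zeta^2+2\psi_h((W_h^k-\overline W_h)\phi_h^k)$. Apply Lemma 1 with $\Delta_k=W_h^k-\overline W_h$ and $B=4\beta$. Since $K\bar\zeta^2\le\beta$, inequality (11) yields, for every $h$,
$$\sum_k\mathbb E_kv_h^k\le C\beta dL\log(2K).$$
Hence (12) is at most $C\sqrt{H^3K\beta dL\log(2K)}$. Finally, $\beta\le C(pd_0L+\log(H/\delta)+K\zeta^2)$. □

**Proof of Theorem 7.** Now put
$$v_h^k=\min\{1,\ \|(W_h^k-W_h^\star)\phi_h^k\|_2^2/\sigma^2\}.$$
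On the event of Lemma 2,
$$v_h^k\le CD_GL_\sigma\min\{1,\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\}.$$
By (8) and (11), with probability at least $1-\delta$ we therefore have $\sum_k\mathbb E_kv_h^k\le CD_GdL_\sigma^2$ for every $h$.

Since $W^\star$ is available to the planner, the regret of episode $k$ is at most $H$ times the total variation distance between the trajectory laws of $\pi^k$ under $W^\star$ and $W^k$. Coupling the transitions one at a time and using Assumption 2 bounds this distance by
$$(1+\chi\sigma)\sum_h\mathbb E_k\sqrt{v_h^k}.$$
Cauchy–Schwarz gives the first claim.

For Gaussian noise, $\psi_h(x)=1-e^{-\|x\|_2^2/(8\sigma^2)}\le\min\{1,\|x\|_2^2/\sigma^2\}$. Lemma 3 then bounds the same distance by $(8\sum_h\mathbb E_kv_h^k)^{1/2}$. Cauchy–Schwarz gives the second claim. □

### C.4 Lower bound for general noise

**Proof of Theorem 8.** Each stage will contain $n$ simultaneous bandit tasks with $A$ arms each. We prove that the regret is at least $cn\sqrt{H^3AK}$.

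*Step 1: placing the tasks.* We assign to each pair $(j,\alpha)\in[n]\times[A]$ a row $\iota(j,\alpha)\in[p]$, a column $i(j,\alpha)\in[d-1]$ and a digit $l(j,\alpha)\in\{0,\dots,m-1\}$. We require two properties:

- The map $(j,\alpha)\mapsto(i,l)$ is injective.
- Any choice of one arm per task occupies at most $d_0-1$ entries in each row.

Let $n_0=\min\{p(d_0-1),\lfloor(d-1)/8\rfloor\}$, so that $D/16\le n_0\le D$. There are two suitable layouts.

(a) Take $n=n_0$ and $A=\lfloor m(d-1)/n_0\rfloor$. Use any injection, and put $\iota=\lceil j/(d_0-1)\rceil$. Then $mDd/64\le n^2A\le mDd$.

(b) If $mn_0\ge8$, take $A=8$ and $n=\lfloor mn_0/8\rfloor$. Use an injection with $i\le n_0$, and put $\iota=\lceil i/(d_0-1)\rceil$. Then $m^2n_0^2/32\le n^2A\le m^2D^2$.

If (b) is unavailable, then $mD<128\le15d$. So in every case, one of the layouts has $n^2A\ge c\,mD(d+mD)$. It also has $8\le A\le md$ and $K\ge Hn^2A$. Fix this layout and put
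$$Q=\big\lceil102\sqrt{HK/A}\,\big\rceil,\quad\epsilon=1/Q,\quad b=QA,\quad M=Ab^{m-1},\quad w=1/(8H).$$
Then $Q\le103\sqrt{HK/A}$, $b\le103K$ and $2n\epsilon\le w$. We normalize the system in Step 6.

*Step 2: the noise.* Let $g$ be the even $1$-periodic function that equals $1$ on $[0,w]$, decreases linearly to $0$ on $[w,2w]$, and vanishes on $[2w,1/2]$. Then $\rho=1-3w+g$ is a density on $\mathbb R/\mathbb Z$ with values in $[1/2,2]$. Define
$$\kappa(y)=\frac1M\cos^2\Big(\frac{\pi y}{2M}\Big)1\{|y|\le M\},\qquad\mu(y)=\rho(\mathbf 1^\top y)\prod_{\iota=1}^p\kappa(y_\iota).$$
Since $M$ is an integer, the integer translates of $\kappa$ sum to $1$. Under $\kappa^{\otimes p}$, the variable $\mathbf 1^\top y$ is therefore uniform modulo $1$. Consequently, $\mu$ is a symmetric probability density, and $\mathbf 1^\top\eta$ has density $\rho$ modulo $1$.

Direct integration gives
$$\int_0^1\big((\sqrt\rho)'\big)^2\le8H,\qquad\int\big((\sqrt\kappa)'\big)^2=\frac{\pi^2}{4M^2},\qquad\sum_\iota\int|\partial_\iota\mu|\le p\Big(2+\frac4M\Big)\le3p.$$
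Shift the factors $\sqrt\rho$ and $\sqrt\kappa$ one at a time, and use $\|f(\cdot-x)-f\|_{L^2}\le|x|\,\|f'\|_{L^2}$. Since $\rho$ is periodic and at most $2$,
$$\psi(xe_\iota)\le8H\operatorname{dist}(x,\mathbb Z)^2+5x^2/M^2. \tag{13}$$

*Step 3: the system.* Call a state $s$ *paying* if $\mathbf 1^\top s\in[w,3w]$ modulo $1$, or if its first coordinate exceeds $3M$. Call it *waiting* otherwise. The reward is $1$ in paying states and $0$ in waiting states. The initial state is $0$, which is waiting.

The action set is $[A]^n$, and the features are
$$\phi(s,a)=\begin{cases}e_d&\text{if }s\text{ is paying},\\ \sum_jb^{-l(j,a_j)}e_{i(j,a_j)}&\text{if }s\text{ is waiting}.\end{cases}$$
For unknown arms $\theta_{h,j}\in[A]$, set
$$W_h^\star=5Me_1e_d^\top+\sum_jE_{j,\theta_{h,j}},\qquad E_{j,\alpha}=\epsilon\,b^{l(j,\alpha)}e_{\iota(j,\alpha)}e_{i(j,\alpha)}^\top.$$
Each row has at most $d_0$ non-zero entries. From a paying state, the next first coordinate is at least $4M$, so the state remains paying.

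In a waiting state, $E_{j,\alpha}\phi(s,a)=xe_{\iota(j,\alpha)}$, where $x$ is $\epsilon$ times a sum of distinct powers of $b$. By injectivity, the power $b^0$ occurs exactly when $a_j=\alpha$. Positive powers contribute integers, because $\epsilon b=A$. Negative powers contribute at most $\epsilon/(b-1)\le\epsilon/A$. Thus
$$x\in\mathbb Z+\epsilon1\{a_j=\alpha\}+[0,\epsilon/A],\qquad0\le x\le2\epsilon M/A. \tag{14}$$

It follows that the next first coordinate is at most $2M$. Also, $\mathbf 1^\top W_h^\star\phi(s,a)$ is congruent modulo $1$ to a number
$$x_h(a)\in\epsilon\,\#\{j:a_j=\theta_{h,j}\}+[0,n\epsilon/A]\subset[0,w].$$
The probability of moving to a paying state is therefore
$$\int_{w-x_h(a)}^{3w-x_h(a)}\rho=2w(1-3w)+\frac w2+x_h(a)\le\frac1{2H}. \tag{15}$$

*Step 4: the cost of wrong arms.* By (15), under any policy a waiting state stays waiting until the end of the episode with probability at least $1/2$. At stage $h+1$, the optimal value of a paying state therefore exceeds that of a waiting state by at least $(H-h)/2$. So the suboptimality gap of action $a$ in a waiting state at stage $h$ is at least
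$$\frac{H-h}2\Big(\max_{a'}x_h(a')-x_h(a)\Big)\ge\frac{H-h}2\,\epsilon\sum_j\Big(\frac78-1\{a_j=\theta_{h,j}\}\Big).$$

Let $N_{h,j}(\alpha)$ count the episodes that are waiting at stage $h$ and play $a_j=\alpha$ there. The expected regret is the expected sum of the gaps. At least $K/2$ episodes are waiting at stage $h$ in expectation. Hence
$$\mathbb E_\theta R_K\ge\sum_{h<H}\frac{H-h}2\,\epsilon\sum_j\Big(\frac{7K}{16}-\mathbb E_\theta N_{h,j}(\theta_{h,j})\Big). \tag{16}$$

*Step 5: change of measure.* Fix $(h,j)$ and all other entries of $\theta$. Let $\mathbb P_\alpha$ be the law of the whole interaction when $\theta_{h,j}=\alpha$. Let $\mathbb P_0$ be its law when the term of task $j$ is removed from $W_h^\star$.

These systems differ only in waiting states at stage $h$. By (13) and (14), their squared Hellinger distance there is at most
$$8H\epsilon^2\Big(1\{a_j=\alpha\}+\frac1A\Big)^2+\frac{20\epsilon^2}{A^2}\le H\epsilon^2\Big(16\cdot1\{a_j=\alpha\}+\frac4A\Big).$$
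Since $\sum_\alpha N_{h,j}(\alpha)\le K$, Lemma 3 gives
$$\frac1A\sum_\alpha\mathrm{TV}(\mathbb P_0,\mathbb P_\alpha)^2\le\frac{160H\epsilon^2K}A\le\frac1{64}.$$
Therefore $\frac1A\sum_\alpha\mathbb E_\alpha N_{h,j}(\alpha)\le K/A+K/8\le K/4$. Averaging (16) over uniform $\theta$ shows that some $\theta$ has
$$\mathbb E_\theta R_K\ge\frac{H(H-1)}4\cdot\frac{3n\epsilon K}{16}\ge\frac{n\sqrt{H^3AK}}{5000}.$$

*Step 6: normalization.* So far, features have norm at most $2\sqrt d$, rows have norm at most $6M$, and the noise has norm at most $M\sqrt p$. Divide the features by $2\sqrt d$ and the states by $12M\sqrt{pd}$, adjusting the matrices accordingly. The regret is unchanged, and Assumption 1 holds with $R=X=1$.

The new noise is symmetric and lies in the unit ball, so it is $1$-subgaussian. Since $M\le md(103K)^{m-1}\le d(206K)^{m-1}$, the variation of its density is at most
$$3p\cdot12M\sqrt{pd}\le36(pd)^{3/2}(206K)^{m-1}\le\chi.\qquad\square$$

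### C.5 Lower bound for Gaussian noise

**Proof of Theorem 9.**

*Step 1: the system.* Put $p_0=\lfloor\sqrt p\rfloor$ and
$$n=\min\Big\{\max\Big\{1,\Big\lfloor\frac{p_0d_0}{100}\Big\rfloor\Big\},\Big\lfloor\frac{d-1}{32}\Big\rfloor\Big\},\qquad A=\Big\lfloor\frac{d-1}n\Big\rfloor,\qquad\epsilon=\sqrt{\frac A{160K}}.$$
Then $A\ge32$, $D_Gd/1600\le n^2A\le D_Gd$ and $n\epsilon\le H^{-1/2}$.

Let $z(s)=p_0^{-1}\sum_{\iota\le p_0^2}s_\iota$. Let $\bar z(s)$ be $z(s)$ clipped to $[-B,B]$, where $B=11\sqrt H$. Identify the pairs $(j,\alpha)\in[n]\times[A]$ with distinct columns in $[d-1]$. The initial state is $0$, the action set is $[A]^n$, and
$$\phi(s,a)=\bar z(s)e_d+\sum_je_{(j,a_j)},\qquad r_h(s,a)=\frac12+\frac{\bar z(s)}{2B}.$$

Split the first $p_0^2$ rows into $p_0$ groups of size $p_0$. A *pattern* is a vector in $\{0,1\}^p$ with exactly one $1$ in each group and none elsewhere. Draw all arms $\theta_{h,j}$ and patterns $\xi_{h,j}$ uniformly and independently, and set
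$$W_h^\star=p_0e_1e_d^\top+\epsilon\sum_j\xi_{h,j}\,e_{(j,\theta_{h,j})}^\top.$$
The stated bounds on row and feature norms hold.

Call stage $h$ *valid* if each row belongs to at most $d_0-1$ of its patterns. This is automatic for $n=1$. Otherwise, a binomial tail bound shows that it fails with probability at most
$$p\Big(\frac{en}{p_0d_0}\Big)^{d_0}\le d_0(e/100)^{d_0}\le1/100.$$
Our prior conditions every stage on being valid. It is supported on $\mathcal W^{H-1}$, and the stages remain independent.

*Step 2: the cost of wrong arms.* Let $\mathrm{err}_h^k=\#\{j:a_{h,j}^k\ne\theta_{h,j}\}$. The dynamics give
$$z(s_{h+1}^k)=\bar z(s_h^k)+\epsilon(n-\mathrm{err}_h^k)+z(\eta_h^k),\qquad z(\eta_h^k)\sim N(0,1).$$
Compare the agent with the policy that always plays $\theta_h$, driven by the same noise. By monotonicity, that policy earns at least as much on every path.

By Kolmogorov's inequality, with probability at least $0.99$ all partial sums of the $z(\eta_h^k)$ in an episode have absolute value at most $10\sqrt H$. Since $Hn\epsilon\le\sqrt H$, neither path is then clipped, and the returns differ by $\frac\epsilon{2B}\sum_h(H-h)\mathrm{err}_h^k$. As $\mathrm{err}_h^k\le n$,
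$$\mathbb ER_K\ge\frac\epsilon{2B}\sum_{h<H}(H-h)\Big(\mathbb E\sum_k\mathrm{err}_h^k-\frac{nK}{100}\Big). \tag{17}$$

*Step 3: change of measure.* Fix $h$, and temporarily remove the conditioning at this stage. Fix $j$ and all parameters other than $(\theta_{h,j},\xi_{h,j})$. Let $\mathbb P_\alpha$ be the law of the interaction when $\theta_{h,j}=\alpha$ and the pattern $\xi=\xi_{h,j}$ is uniform. Let $\mathbb P_0$ be its law when this term is removed from $W_h^\star$.

Let $N(\alpha)$ count the episodes with $a_{h,j}=\alpha$, and put $T=\lfloor8K/A\rfloor$. At most $A/8$ arms can have $N(\alpha)>T$, so
$$\frac1A\sum_\alpha\mathbb P_0(N(\alpha)>T)\le\frac18.$$

On the $i$-th play of arm $\alpha$, let $Y_i$ be the noise plus the contribution of this task. We may draw these vectors in advance. They are independent $N(0,I)$ under $\mathbb P_0$, and independent $N(\epsilon\xi,I)$ given $\xi$ under $\mathbb P_\alpha$. The event $N(\alpha)>T$ depends only on $Y_1,\dots,Y_T$ and on independent randomness that has the same law in both systems.

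Two independent patterns have $\langle\xi,\xi'\rangle\sim\mathrm{Bin}(p_0,1/p_0)$, and $T\epsilon^2\le1/20$. The chi-square divergence of the law of $(Y_1,\dots,Y_T)$ under $\mathbb P_\alpha$ from its law under $\mathbb P_0$ is therefore
$$\mathbb Ee^{T\epsilon^2\langle\xi,\xi'\rangle}-1=\Big(1+\frac{e^{T\epsilon^2}-1}{p_0}\Big)^{p_0}-1\le\exp(e^{1/20}-1)-1<\frac1{16}.$$
The total variation distance between these laws is thus at most $1/8$. It follows that
$$\frac1A\sum_\alpha\mathbb E_\alpha N(\alpha)\le T+\frac K4\le\frac K2.$$

Summing over $j$ gives $\mathbb E\sum_k\mathrm{err}_h^k\ge nK/2$. Restoring the conditioning changes this expectation by at most $nK/100$. Substituting in (17), the regret averaged over the prior is at least
$$\frac\epsilon{22\sqrt H}\cdot\frac{H(H-1)}2\cdot0.48\,nK\ge c\,n\sqrt{H^3AK}\ge\frac c{40}\sqrt{H^3D_GdK}.$$
Some system in the support of the prior has at least this expected regret. □
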